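# Oracle rates for sparse heteroscedastic linear models with ill-conditioned, diagonally dominant Gram matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a sparse vector in the Gaussian linear model with correlated noise of known covariance. Our benchmark is the risk $\operatorname{tr}G(T)^{-1}$ of generalized least squares on a known set $T$ of covariates, where $G$ is the whitened Gram matrix. Suppose that $G$ is invertible and, after rescaling, diagonally dominant. We construct an adaptive polynomial-time estimator which, with high probability, matches the benchmark up to a factor $\log p$, whatever the condition number. Here $T$ is a superset of the support whose size, weighted by the rescaling, is larger by at most a constant factor. This determines up to one logarithm the minimax rate, in probability, on the corresponding weighted $\ell_q$ balls, $0<q<2$. When $p>n$, it is enough that the submatrices of order $3k$ be invertible and diagonally dominant. A procedure that knows the sparsity $k$ then attains $\max_{|T|\le 6k}\operatorname{tr}G(T)^{-1}$ up to a factor $\log p\,\log k$. Without dominance, the benchmark can be too small by a factor of order $k$.

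**Keywords:** High-dimensional linear models; Heteroscedastic; Oracle inequalities; Diagonal dominance

## 1. Introduction

We observe
$$Z=\Psi\alpha+\eta,\qquad \eta\sim N(0,\Gamma),$$
where the $n\times p$ design $\Psi$ and the positive definite covariance $\Gamma$ are known, and we wish to estimate the sparse vector $\alpha$. The information on $\alpha$ is described by $G=\Psi^t\Gamma^{-1}\Psi$. An oracle who knows that $\alpha$ is supported in $T$ uses generalized least squares and has risk $\operatorname{tr}G(T)^{-1}$, where $G(T)$ is the principal submatrix indexed by $T$. This risk depends on the location of $T$, and it is finite as soon as $G(T)$ is invertible.

Most of the theory of sparse regression asks that $G(T)$ be close to the identity, or at least well conditioned, for all small $T$. Giuliani (2016) asked what becomes of the results when these matrices are merely invertible. He also pointed out the dilemma created by correlated noise: whitening reduces the noise but may ruin the conditioning of the design. His procedure does not whiten, and it thresholds each coefficient according to its marginal variance, as Johnstone and Silverman (1997) do for wavelets. Related trade-offs are studied by Jia and Rohe (2012) and Nouraie and Muller (2026).

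The general bounds that we know of do not reach the oracle. If one whitens completely, best subset selection among $k$-sparse vectors has error of order at most $k\log p/\lambda_{\min}(2k)$, where $\lambda_{\min}(2k)$ is the smallest eigenvalue of a submatrix of order $2k$ (Raskutti et al., 2011). Take $\Psi=I$ and a random walk for the noise. This bound is then $k^3\log p$, marginal thresholding gives $kp\log p$, and the oracle risk is at most $k^2$. In white noise, Foster and George (1994) and Zhang (2013) obtain results for every design, but for the prediction loss, in which conditioning plays no role. Pathak and Ma (2024) find the minimax estimation rate for the worst design with a given smallest eigenvalue.

The closest results concern particular structures. Kotekal and Gao (2025) find the sharp rate under equicorrelated noise. Ke et al. (2014) treat variable selection when a linear filter makes the Gram matrix sparse. Kelner et al. (2020) learn walk-summable graphical models without condition number bounds, and Kelner et al. (2021) study the preconditioned Lasso for random designs. When $G$ is an M-matrix, penalized subset selection can be computed in polynomial time (Atamtürk and Gómez, 2018). None of these works gives an oracle inequality for $\operatorname{tr}G(T)^{-1}$.

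We show that "almost the identity" can be replaced by "invertible and diagonally dominant", with no margin in the dominance, and that the oracle risk is then the rate up to logarithms and a constant enlargement of the support. After rescaling, and for $\Psi=I$, this covers every Gaussian noise that is Markov on a chain or a tree, and every totally positive Gaussian noise. The main procedure resolves the whitening dilemma by using all intermediate degrees of whitening at once. Its analysis replaces eigenvalue bounds by a maximal inequality. We also prove that invertibility alone is not enough.

Our results hold in probability and concern the Euclidean loss on $\alpha$, which is the prediction loss when the design is orthonormal. They leave logarithmic gaps, and the adaptive result requires $\Psi$ to have rank $p$.

Section 2 gives the assumptions and Section 3 the procedures. The rates are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

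## 2. Notation and assumptions

For $T\subset\{1,\dots,p\}$, put $\mathcal O(T)=\operatorname{tr}G(T)^{-1}$, with value $\infty$ if $G(T)$ is singular and $0$ if $T$ is empty. Let
$$\mathcal O_K=\max_{|T|\le K}\mathcal O(T),\qquad v_j(K)=\max_{T\ni j,\ |T|\le K}[G(T)^{-1}]_{jj}.$$
When $\Psi=I$, $[G(T)^{-1}]_{jj}$ is the variance of $\eta_j$ given the noise outside $T$.

We write $x_S$ for the vector $x$ with its coordinates outside $S$ set to zero. The minimax risk in probability of a class $\Theta$ is
$$R(\Theta)=\inf\Big\{r:\ \exists\hat\alpha,\ \sup_{\alpha\in\Theta}\mathbb P(\|\hat\alpha-\alpha\|_2^2>r)\le 1/4\Big\}.$$
The class of vectors with at most $k$ nonzero entries is $\Theta_0(k)$.

A symmetric matrix $A$ is diagonally dominant if $A_{jj}\ge\sum_{i\ne j}|A_{ji}|$ for all $j$. We use one of two assumptions.

**(D)** $G$ is invertible, and for a known $u\in(0,\infty)^p$ one has $G_{jj}u_j\ge\sum_{i\ne j}|G_{ji}|u_i$ for all $j$.

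**(D$_K$)** $G(T)$ is invertible and diagonally dominant whenever $|T|\le K$.

Under (D), the size of a set is $m(S)=\sum_{j\in S}u_j^2$. This is its cardinality when $G$ itself is diagonally dominant and $u=\mathbf 1$.

Assumption (D$_K$) allows $p\gg n$. It holds, for instance, when $G$ has unit diagonal and coherence at most $1/K$. Neither assumption imposes a quantitative lower bound on any eigenvalue.

## 3. The procedures

### 3.1. An adaptive procedure under (D)

Let $D=\operatorname{diag}(u)$. We work with $\theta=D^{-1}\alpha$ and the inner product $\langle x,x'\rangle=\sum_ju_j^2x_jx_j'$. Its norm satisfies $\|\theta\|=\|\alpha\|_2$.

Let $\bar G$ have diagonal entries $G_{jj}$ and off-diagonal entries $-|G_{ij}|$. Put $L=D^{-1}GD$ and $\bar L=D^{-1}\bar GD$. For $0<t<\infty$, define
$$M_t=(I+tL)^{-1},\qquad P_t=(I+t\bar L)^{-1},\qquad g_j(t)=[(G+t^{-1}I)^{-1}]_{jj}.$$
Set also $P_0=I$, $M_\infty=P_\infty=0$ and $g_j(\infty)=[G^{-1}]_{jj}$.

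Let $y=D^{-1}G^{-1}\Psi^t\Gamma^{-1}Z$ be the generalized least squares estimator of $\theta$. Then $(I-M_t)y$ is a ridge estimator. For small $t$ it is nearly proportional to the fully whitened score, and for $t=\infty$ it is $y$.

The scales are $\mathcal T=\{t_0,2t_0,\dots,2^Nt_0,\infty\}$, where $t_0=1/\max_jG_{jj}$ and $N\ge0$ is the first integer with $2^Nt_0\ge\|G^{-1}\|_{op}$. Given $\delta\in(0,1)$, put
$$\lambda=8\sqrt{\log(2p/\delta)},\qquad b_j(t)=\lambda\sqrt{g_j(t)}/u_j,$$
$$F=\big\{z:\ |[(I-M_t)(y-z)]_j|\le b_j(t)\ \text{ for all } j\le p,\ t\in\mathcal T\big\}.$$
The polytope $F$ contains $y$, so it is not empty.

**Pruning.** Given $z\in\mathbb R^p$, define for each $j$
$$H_j=\{i:|z_i|>|z_j|/4\},\qquad \tau_j=\max\{t\in\mathcal T:\ b_j(t)\le|z_j|/8\}.$$
Keep $z_j$ if $\tau_j$ exists and $(P_{\tau_j}1_{H_j})_j\le\varepsilon_1:=2^{-15}$. Otherwise replace it by zero. Call the result $\Pi(z)$. Thus a coefficient survives if it stands out from its neighbours, at the largest scale where it is well above the noise.

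**Iteration.** Start from $w^0=0$ and put
$$w^{l+1}=\Pi\big(\operatorname{Proj}_F w^l\big),$$
where the projection is for $\|\cdot\|$. Return $\hat\alpha=Dw^J$, with $J=1+\lceil\log_4(\operatorname{tr}G^{-1}/t_0)\rceil$.

The alternation is in the spirit of iterative hard thresholding (Blumensath and Davies, 2009). If $\kappa$ is the condition number of $G$, the procedure solves $O(\log(2p\kappa))$ convex quadratic programs, each with $O(p\log(2\kappa))$ linear constraints. It uses no information on the sparsity.

### 3.2. A procedure under (D$_K$)

1. For each $j$, let $h_j\in\mathbb R^n$ minimize $h^t\Gamma h$ subject to $\|\Psi^th-e_j\|_\infty\le1/K$. Put $\beta_j=(2h_j^t\Gamma h_j\log(2p/\delta))^{1/2}$.
2. Let $\tilde\alpha$ minimize $\|a\|_1$ subject to $|h_j^t(Z-\Psi a)|\le\beta_j$ for all $j$. Take $\tilde\alpha=0$ if there is no feasible point.
3. Return $\check\alpha_j=\tilde\alpha_j1\{|\tilde\alpha_j|>4\beta_j\}$.

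The first step is the debiasing program of Javanmard and Montanari (2014). The second is an $\ell_1$ recovery with optimized contrasts, as in Juditsky and Nemirovski (2011). What is new here is the comparison of the optimal variances $h_j^t\Gamma h_j$ with the oracle.

## 4. Convergence rates

**Theorem 1.** *There are numerical constants $C,C_*$ such that the following holds under (D). Each set $S$ has a superset $S^+$, depending only on $G,u,S$, with $m(S^+)\le C_*m(S)$. For every $\alpha\in\mathbb R^p$, with probability at least $1-\delta$,*
$$\|\hat\alpha-\alpha\|_2^2\le C\min_S\Big\{\|\alpha_{S^c}\|_2^2+\log\frac{2p}\delta\sum_{j\in S}[G(S^+)^{-1}]_{jj}\Big\}.$$
*In particular, the sum may be replaced by $\mathcal O(S^+)$.*

For diagonal $G$ one has $S^+=S$, and this is the ideal risk inequality of Donoho and Johnstone (1994), in probability and up to constants. The logarithm is already necessary in white noise. The value of $C_*$ given by our proof is very large; Theorem 3 has small enlargement factors.

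For $0<q<2$ and $M>0$, consider the weighted ball
$$\Theta_q(M)=\Big\{\alpha:\ \sum_ju_j^2|\alpha_j/u_j|^q\le M^q\Big\}.$$
For $u=\mathbf 1$ it is the usual $\ell_q$ ball.

**Theorem 2.** *Assume (D), and put*
$$\rho=\max_{T\ne\emptyset}\min\big\{M^2m(T)^{1-2/q},\ \mathcal O(T)\big\}.$$
*Then*
$$\rho/250\le R(\Theta_q(M))\le C_q\,\rho\log(2p),$$
*where $C_q$ depends only on $q$. The upper bound is attained by $\hat\alpha$ with $\delta=1/4$, for all $q$ and $M$.*

The next result covers the high-dimensional case.

**Theorem 3.** *Assume (D$_K$). For every $\alpha$, with probability at least $1-\delta$, every $S$ with $|S|<K/2$ satisfies*
$$\|\check\alpha-\alpha\|_2^2\le\|\alpha_{S^c}\|_2^2+\Big(\frac K{K-2|S|}\Big)^2\Big(304\log\frac{2p}\delta\sum_{j\in S}v_j(K)+\frac{40\|\alpha_{S^c}\|_1^2}K\Big).$$
*For such sets, $\sum_{j\in S}v_j(K)\le\log_2(4K)\,\mathcal O_{2K}$. Consequently, under (D$_{3k}$), with a numerical constant $C$,*
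$$\mathcal O_k/250\le R(\Theta_0(k))\le C\log(2p)\log(2k)\,\mathcal O_{6k}.$$

The weights $v_j(K)$ take the place of the marginal variances of Giuliani (2016). For a $k$-sparse signal, $K$ may be as small as $(2+\epsilon)k$.

The factor $2$ cannot be lowered. Indeed, let $T$ attain $v_j(2k)$, and write $G(T)^{-1}e_j/\sqrt{v_j(2k)}$ as the difference of two $k$-sparse vectors. Their $j$th coordinates differ by $\sqrt{v_j(2k)}$, while the Kullback–Leibler divergence between the two laws of $Z$ is $1/2$.

Finally, the dominance assumption cannot simply be dropped.

**Theorem 4.** *For all integers $A,k\ge1$, let $p=(k+1)^{10(2A+1)}$ and $\Psi=I$. There is a positive definite $\Gamma$ such that*
$$\mathcal O_{Ak}\le\log_2(4p)\qquad\text{and}\qquad R(\Theta_0(k))\ge\frac{k\log p}{40}.$$

Thus, under invertibility alone, no constant enlargement and no power of $\log p$ make the oracle risk an upper bound.

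## 5. Examples

In the first four examples $\Psi=I$, so that $G=\Gamma^{-1}$.

**Markov and totally positive noise.** If $\bar G$ is positive definite, the noise is called walk-summable (Malioutov et al., 2006), and (D) holds with $u=\bar G^{-1}\mathbf 1$. This includes totally positive noise, for which $G=\bar G$. It also includes every Gaussian noise that is Markov on a chain or a tree, stationary or not, since sign changes then turn $G$ into $\bar G$.

**Fields on graphs.** Let $L_0$ be the Laplacian of a weighted graph, and let $G=aI+L_0^s$ with $a>0$ and $0<s\le1$. Then (D) holds with $u=\mathbf 1$, because for $s<1$ the matrix $L_0^s$ is a positive mixture of the matrices $I-e^{-tL_0}$. This covers Gaussian free fields and, on a cycle, periodic long-memory noise. The constants in our theorems do not depend on the graph, on $a$ or on $s$.

**Random walk.** Let $\Gamma_{ij}=\min(i,j)$, so that (D) holds with $u=\mathbf 1$. The variance of $\eta_j$ given the noise outside $T$ is at most $|T|$. An interval of length $\ell$ has $\mathcal O(T)\ge\ell(\ell+2)/6$. Hence
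$$ck^2\le R(\Theta_0(k))\le Ck^2\log(2p).$$
Also $\rho\asymp M^{4q/(2+q)}$ for $1\le M\le p^{1/2+1/q}$.

**Equicorrelated noise.** Let $\Gamma=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^t$ with $0\le\gamma<1$. Then $G$ is diagonally dominant and $v_j(K)\le2(1-\gamma)$ for $K<p$. Theorem 3 gives the order $(1-\gamma)k\log p$ as long as $k/p$ stays below $1/2$ by a fixed margin. Kotekal and Gao (2025) give the sharp rate for this example.

**Comparable models.** Suppose that $G_0\preceq G\preceq BG_0$, where a known $G_0$ satisfies (D). Adding independent Gaussian noise to the generalized least squares estimator raises its covariance to $G_0^{-1}$. Since $G_0(T)^{-1}\preceq BG(T)^{-1}$, the upper bounds of Theorems 1 and 2 hold for $G$ with an extra factor $B$.

## 6. Proofs

### 6.1. Preliminaries

If $x$ is supported in $T\ni j$ and $G(T)$ is invertible, the Cauchy–Schwarz inequality gives
$$x_j^2\le[G(T)^{-1}]_{jj}\;x^tGx. \tag{1}$$
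Equality holds for $x=G(T)^{-1}e_j$. In particular $[G(T)^{-1}]_{jj}$ increases with $T$.

The next lemma is the classical contraction property of Dirichlet forms.

**Lemma 1.** *Let $A$ be diagonally dominant. Let $\phi$ be odd, nondecreasing and $1$-Lipschitz, acting coordinatewise. Then*
$$\phi(x)^tA\phi(x)\le\phi(x)^tAx\le x^tAx,\qquad \operatorname{sign}(x)^tAx\ge0.$$

*Proof.* Put $s_{il}=\operatorname{sign}(A_{il})$ and $d_i=A_{ii}-\sum_{l\ne i}|A_{il}|\ge0$. Then
$$x^tAx'=\sum_{i<l}|A_{il}|(x_i+s_{il}x_l)(x_i'+s_{il}x_l')+\sum_id_ix_ix_i'.$$
Each inequality holds term by term. ∎

**Proposition 1.** *If $G(T)$ is invertible and $\Theta$ contains all $\alpha$ supported in $T$ with $\|\alpha\|_2^2\le a$, then $R(\Theta)\ge\min\{a,\mathcal O(T)\}/250$.*

*Proof.* Let $a'=\min\{a,\mathcal O(T)\}$ and $c=a'/(4\mathcal O(T))\le1/4$. The prior $N(0,cG(T)^{-1})$ on $\mathbb R^T$ gives mass at most $1/4$ to $\Theta^c$, by Markov's inequality. The posterior is Gaussian with covariance $\Sigma=\frac c{1+c}G(T)^{-1}$, and $\operatorname{tr}\Sigma\ge a'/5$.

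For $\xi\sim N(0,\Sigma)$ and $s>0$,
$$\mathbb P(\|\xi\|_2^2\le x\operatorname{tr}\Sigma)\le e^{sx}(1+2s)^{-1/2}.$$
With $x=1/50$ and $s=25$, this is less than $1/4$. By Anderson's lemma, any estimator has squared error above $a'/250$ with Bayes probability more than $3/4$. With probability more than $1/2$, this happens while $\alpha\in\Theta$. ∎

### 6.2. A maximal inequality and the enlarged support

We assume (D) in Sections 6.2 to 6.5. Inequalities between vectors or matrices are entrywise.

The operator $\bar L$ is self-adjoint for $\langle\cdot,\cdot\rangle$. It has nonpositive off-diagonal entries and satisfies $\bar L\mathbf 1\ge0$. It is positive semidefinite, because $D\bar GD$ is diagonally dominant.

We use the following *maximum principle*: if at each $i$ either $x_i\ge0$ or $[(I+t\bar L)x]_i\ge0$, then $x\ge0$. Indeed, both conditions fail at a negative minimum. We also have
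$$(I+t\bar L)|x|\le|(I+tL)x|. \tag{2}$$
Together these facts give
$$P_t\ge0,\qquad P_t\mathbf 1\le\mathbf 1,\qquad |M_tx|\le P_t|x|.$$

For $f\ge0$ let $P^*f=\sup_{0\le t<\infty}P_tf$. For any $f$ let $\mathcal Mf=(P^*|f|^{3/2})^{2/3}$. Then $|f|\le\mathcal Mf$, and Hölder's inequality gives
$$P_t(|f|1_A)\le(P_t1_A)^{1/3}\,\mathcal Mf,\qquad P_t|f|\le\mathcal Mf. \tag{3}$$

The next statement is a form of the maximal ergodic theorem of Hopf and of Dunford and Schwartz (1956). We include a short proof.

**Proposition 2.** *For $f\ge0$ and $a>0$, $m\{P^*f>a\}\le\langle f,\mathbf 1\rangle/a$. For every $f$, $\|\mathcal Mf\|\le4\|f\|$.*

*Proof.* For the first claim we may assume that $\bar L$ is positive definite. Otherwise add $\epsilon I$ and let $\epsilon\to0$, noting that a strict inequality $(P_tf)_i>a$ persists for small $\epsilon$.

Let $v$ minimize $\frac12\langle v,\bar Lv\rangle-\langle f-a\mathbf 1,v\rangle$ over $v\ge0$, and let $A=\{v>0\}$. Then $f\le a\mathbf 1+\bar Lv$, with equality on $A$. Hence, for $t>0$,
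$$P_tf\le a\mathbf 1+(v-P_tv)/t.$$
The right side is at most $a$ outside $A$, so $\{P^*f>a\}\subset A$. On $A$ we have $\bar L1_A\ge\bar L\mathbf 1\ge0$. Therefore
$$a\,m(A)=\langle f,1_A\rangle-\langle v,\bar L1_A\rangle\le\langle f,\mathbf 1\rangle.$$

Applying this to $f1_{\{f>a/2\}}$ gives $m\{P^*f>a\}\le\frac2a\langle f,1_{\{f>a/2\}}\rangle$. Integrating against $\frac43a^{1/3}\,da$ gives
$$\langle(P^*f)^{4/3},\mathbf 1\rangle\le4\cdot2^{4/3}\langle f^{4/3},\mathbf 1\rangle.$$
Replace $f$ by $|f|^{3/2}$ to conclude. ∎

Put $\varepsilon_0=2^{-21}$, and define $\varepsilon$ by $32\varepsilon^{1/3}=\varepsilon_0^2$. For a set $S$, let
$$S^+=\{P^*1_S>\varepsilon/2\}.$$
Then $S\subset S^+$ and $m(S^+)\le C_*m(S)$, with $C_*=2/\varepsilon$.

For $j\in S$, let $t_j$ be the smallest $t\in\mathcal T$ such that $(P_s1_S)_j\le\varepsilon$ for all real $s\ge t$. The value $\infty$ always qualifies. This is the scale beyond which $S$ looks sparse from $j$. The next two lemmas show that at this scale the noise is of oracle size and the bias is a contraction.

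**Lemma 2.** *For $j\in S$, $g_j(t_j)\le8[G(S^+)^{-1}]_{jj}$.*

*Proof.* If $t_j=t_0$, then $g_j(t_0)\le t_0\le1/G_{jj}\le[G(S^+)^{-1}]_{jj}$.

Otherwise there is a finite $s$, at least equal to the predecessor of $t_j$ in $\mathcal T$, such that $f=P_s1_S$ has $f_j>\varepsilon$. By the spectral decomposition of $G$, the function $g_j$ is increasing and at most doubles between consecutive scales. Thus $g_j(t_j)\le2g_j(s)$.

Let $x=M_se_j/(M_s)_{jj}$. The vector $f/f_j-|x|$ vanishes at $j$. By (2), its image under $I+s\bar L$ is nonnegative at every other index. The maximum principle gives $|x|\le f/f_j$, so $|x_i|\le1/2$ outside $S^+$.

The vector $x'=\operatorname{sign}(x)(|x|-1/2)_+$ is therefore supported in $S^+$, and $x'_j=1/2$. Moreover $Dx=u_j(G+s^{-1}I)^{-1}e_j/g_j(s)$. Lemma 1, applied to $DGD$, gives
$$(Dx')^tG(Dx')\le(Dx)^t(G+s^{-1}I)(Dx)=u_j^2/g_j(s).$$
Now (1), applied to $Dx'$, yields $g_j(s)\le4[G(S^+)^{-1}]_{jj}$. ∎

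**Lemma 3.** *Choose any $s_j\in[t_j,\infty]$ for $j\in S$, and put $(Qf)_j=1_S(j)(P_{s_j}f)_j$. Then $\|Qf\|\le\varepsilon_0\|f\|$ for all $f$.*

*Proof.* We use the $QQ^*$ method of Kolmogorov, Seliverstov and Plessner. Indices with $s_j=\infty$ contribute nothing and are omitted.

The resolvent identity reads $tP_t-sP_s=(t-s)P_sP_t$. For $s\le t$, it gives $P_t\le2P_{2t}$ and $P_sP_{2t}\le2P_{2t}$. Hence $P_sP_t\le4P_{2t}$.

Since $Q\ge0$, it suffices to bound $\|Q^*f\|$ for $f\ge0$ supported in $S$. We have $Q^*f=\sum_jP_{s_j}(f_je_j)$. Ordering each pair by its larger scale,
$$\|Q^*f\|^2\le2\sum_{i,j:\,s_i\le s_j}\langle f_je_j,P_{s_i}P_{s_j}f_ie_i\rangle\le8\sum_ju_j^2f_j\,(P_{2s_j}f)_j.$$
As $2s_j\ge t_j$, inequality (3) gives $(P_{2s_j}f)_j\le\varepsilon^{1/3}(\mathcal Mf)_j$. Proposition 2 then bounds the last sum by $32\varepsilon^{1/3}\|f\|^2=\varepsilon_0^2\|f\|^2$. ∎

### 6.3. Concentration

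**Proposition 3.** *With probability at least $1-\delta$, $\theta\in F$.*

*Proof.* Write $D(y-\theta)=G^{-1/2}\xi$, with $\xi$ standard Gaussian. Then
$$\frac{u_j[(I-M_t)(y-\theta)]_j}{\sqrt{g_j(t)}}=a_j(t)^t\xi,\qquad a_j(t)=\frac{G^{1/2}(G+t^{-1}I)^{-1}e_j}{\sqrt{g_j(t)}},$$
and $\|a_j(t)\|_2\le1$. We bound these variables for all $t\in(0,\infty]$ at once, so that the number of scales does not appear.

In an eigenbasis of $G$, each coordinate of $a_j(t)$ has constant sign. Its square is a rational function of $1/t$, with numerator of degree at most $p$ and denominator of degree at most $p+1$. It therefore has at most $3p$ intervals of monotonicity. So the curve $a_j$ has length at most $3p^2$, and it has a $p^{-1/2}$-net of at most $4p^{5/2}$ points.

Put $x^2=7\log(2p/\delta)$. Outside an event of probability at most $(8p^{7/2}+1)e^{-x^2/2}\le\delta$, we have $|a^t\xi|\le x$ for every point $a$ of the $p$ nets, and $\|\xi\|_2\le\sqrt p+x$. Then $|a_j(t)^t\xi|\le2x+1\le3x\le\lambda$ for all $j$ and $t$. ∎

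### 6.4. Proof of Theorem 1

We work on the event $\theta\in F$; the rest of the argument is deterministic. Fix $S$, and put
$$r=\theta_{S^c},\qquad V=\sum_{j\in S}[G(S^+)^{-1}]_{jj},\qquad \psi^2=\sum_{j\in S}u_j^2b_j(t_j)^2.$$
By Lemma 2, $\psi^2\le8\lambda^2V$. We claim that every $z\in F$ satisfies
$$\|\Pi(z)-\theta\|\le\tfrac12\|z-\theta\|+26\psi+18\|r\|. \tag{4}$$

Let $\Delta=z-\theta$. Since $z$ and $\theta$ both lie in $F$,
$$|\Delta_j|\le(P_t|\Delta|)_j+2b_j(t)\qquad\text{for all } j \text{ and } t\in\mathcal T. \tag{5}$$

*Error on $S$.* Take $t=t_j$ in (5). Lemma 3 gives
$$\|\Delta_S\|\le\varepsilon_0\|\Delta\|+2\psi. \tag{6}$$

*Coefficients of $S$ that are removed.* Let $j\in S$ be removed, and suppose that $|z_j|\ge8b_j(t_j)$. Then $\tau_j$ exists, $\tau_j\ge t_j$, and $(P_{\tau_j}1_{H_j})_j>\varepsilon_1$. Since $(P_{\tau_j}1_S)_j\le\varepsilon\le\varepsilon_1/2$, we get $(P_{\tau_j}1_{H_j\setminus S})_j>\varepsilon_1/2$. By the definition of $H_j$,
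$$|z_j|\le\frac8{\varepsilon_1}\big(P_{\tau_j}|z_{S^c}|\big)_j.$$
Apply Lemma 3 with $s_j=\tau_j$ for these indices and $s_j=\infty$ for the others. The removed coefficients in $S$ have total norm at most
$$8\psi+2^{18}\varepsilon_0\big(\|\Delta\|+\|r\|\big). \tag{7}$$

*Coefficients outside $S$ that are kept.* Let $j\notin S$ be kept, and put $h=|z_j|$. By (5) with $t=\tau_j$,
$$h\le|r_j|+(P_{\tau_j}|\Delta|)_j+h/4.$$
Outside $H_j\cup S$ we have $|\Delta_i|\le h/4+|r_i|$. Hence
$$|\Delta|\le|\Delta|1_{H_j}+|\Delta_S|+|r|+(h/4)\mathbf 1.$$
Using (3) and $(P_{\tau_j}1_{H_j})_j\le\varepsilon_1$, we obtain
$$h/2\le\varepsilon_1^{1/3}(\mathcal M\Delta)_j+(\mathcal M\Delta_S)_j+2(\mathcal Mr)_j.$$
By Proposition 2, the kept coefficients outside $S$ have total norm at most
$$\tfrac14\|\Delta\|+8\|\Delta_S\|+16\|r\|. \tag{8}$$

The norm $\|\Pi(z)-\theta\|$ is at most the sum of $\|\Delta_S\|$, $\|r\|$, (7) and (8). Inserting (6), it is at most
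$$\big(\tfrac14+(9+2^{18})\varepsilon_0\big)\|\Delta\|+26\psi+(17+2^{18}\varepsilon_0)\|r\|.$$
This proves (4).

*Iteration.* Projection onto $F$ does not increase the distance to $\theta\in F$. With $E=\|\operatorname{Proj}_F0-\theta\|$, inequality (4) therefore gives
$$\|w^J-\theta\|\le2^{-J}E+52\psi+36\|r\|.$$
If $S$ is empty, then $E\le\|\theta\|=\|r\|$. Otherwise, (5) with $t=\infty$ gives $E^2\le4\lambda^2\operatorname{tr}G^{-1}$, and the choice of $J$ yields $4^{-J}E^2\le\lambda^2t_0\le\lambda^2V$. The theorem follows in both cases. ∎

### 6.5. Proof of Theorem 2

If $\alpha$ is supported in $T$, Hölder's inequality gives
$$\sum_ju_j^2|\theta_j|^q\le m(T)^{1-q/2}\|\alpha\|_2^q.$$
The lower bound is thus Proposition 1 with $a=M^2m(T)^{1-2/q}$.

For the upper bound, define $h$ by $M^qh^{2-q}=2C_*^{2/q-1}\rho$. Given $\alpha\in\Theta_q(M)$, let $S=\{j:|\theta_j|>h\}$. Then
$$m(S)\le M^qh^{-q},\qquad\|\alpha_{S^c}\|_2^2\le M^qh^{2-q}=2C_*^{2/q-1}\rho.$$
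If $S$ is not empty, then
$$M^2m(S^+)^{1-2/q}\ge C_*^{1-2/q}M^qh^{2-q}=2\rho.$$
The definition of $\rho$ then forces $\mathcal O(S^+)\le\rho$. Theorem 1 concludes the proof. ∎

### 6.6. Proof of Theorem 3

We now assume (D$_K$). The first lemma shows that the convex program of Section 3.2 does as well as an oracle. Its counting step is familiar from the divisible sandpile (Levine and Peres, 2009) and from $\ell_1$-regularized PageRank (Fountoulakis et al., 2019).

**Lemma 4.** *The program defining $h_j$ is feasible, and $h_j^t\Gamma h_j\le v_j(K)$.*

*Proof.* Fix $\mu>1/K$. Let $x$ minimize $\frac12x^tGx-x_j+\mu\|x\|_1$ over $\Theta_0(K)$. A minimizer exists because every $G(T)$ with $|T|\le K$ is positive definite.

On the support $T$ of $x$ we have $Gx=e_j-\mu\operatorname{sign}(x)$. Multiplying by $\operatorname{sign}(x)$ and applying Lemma 1 to $G(T)$ gives $0\le1-\mu|T|$. So $|T|<K$, and every single coordinate of $x$ can be perturbed without leaving $\Theta_0(K)$. Optimality therefore gives $\|Gx-e_j\|_\infty\le\mu$.

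Moreover $x^tGx=x_j-\mu\|x\|_1\le x_j$. By (1), this implies $x^tGx\le v_j(K)$. These vectors stay in a compact set as $\mu\downarrow1/K$. Take a limit point $x$ and put $h=\Gamma^{-1}\Psi x$. ∎

**Lemma 5.** *If $|S|\le K/2$, then $\sum_{j\in S}v_j(K)\le\log_2(4K)\,\mathcal O_{2K}$.*

*Proof.* Assume that $\mathcal O_{2K}<\infty$, and put $\mu=\mathcal O_{2K}/K$. Let $T$ maximize $\mathcal O(T)-\mu|T|$ over $|T|\le2K$. Comparison with the empty set shows that $|T|\le K$. Hence
$$\mathcal O(T\cup U)-\mathcal O(T)\le\mu|U|\qquad\text{whenever } |U|\le K. \tag{9}$$

Fix $j$, let $T_j$ attain $v_j(K)$, and let $x=G(T_j)^{-1}e_j$, extended by zero. Then $x_j=v_j(K)$. For $h\ge0$, put $U_h=\{i:|x_i|>h\}\setminus T$.

Consider the slice
$$x'=\operatorname{sign}(x)\min\{(|x|-h)_+,\,2\mu\},$$
which is supported in $T\cup U_h$. Lemma 1, applied to $G(T_j)$, gives
$$x'^tGx'\le x'^tGx=x_j'\le2\mu.$$
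By (1), each $i\in U_{h+2\mu}$ has $[G(T\cup U_h)^{-1}]_{ii}\ge2\mu$. The diagonal entries indexed by $T$ do not decrease when $U_h$ is added. So (9) gives $|U_{h+2\mu}|\le|U_h|/2$.

Since $|U_0|\le K$, the set $U_{h_0}$ is empty for $h_0=2\mu\log_2(2K)$. The vector $x''=\operatorname{sign}(x)(|x|-h_0)_+$ is therefore supported in $T$, and as before $x''^tGx''\le x''_j$.

If $v_j(K)>h_0$, then $j\in T$, and (1) gives $[G(T)^{-1}]_{jj}\ge x_j''=v_j(K)-h_0$. Summing over $S$,
$$\sum_{j\in S}v_j(K)\le\mathcal O(T)+Kh_0/2\le\mathcal O_{2K}\big(1+\log_2(2K)\big).\qquad∎$$

We can now prove the theorem. With probability at least $1-\delta$, $|h_j^t\eta|\le\beta_j$ for all $j$, so that $\alpha$ is feasible in the second step. Put $\Delta=\tilde\alpha-\alpha$ and $a=\|\Delta\|_1/K$. Then
$$|\Delta_j|\le2\beta_j+a\qquad\text{for all } j. \tag{10}$$

Fix $S$ with $k=|S|<K/2$. Put $B^2=\sum_{j\in S}\beta_j^2$ and $\gamma=K/(K-2k)$. Since $\|\tilde\alpha\|_1\le\|\alpha\|_1$, we have $\|\Delta\|_1\le2\|\Delta_S\|_1+2\|\alpha_{S^c}\|_1$. Combined with (10), this gives
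$$\|\Delta\|_1\le\gamma\big(4\sqrt kB+2\|\alpha_{S^c}\|_1\big).$$

There are three kinds of coordinates.

- If $j\in S$, then $|\check\alpha_j-\alpha_j|\le6\beta_j+a$.
- If $j\notin S$ is thresholded, the error is $|\alpha_j|$.
- If $j\notin S$ is kept, then (10) gives $|\Delta_j|\le|\tilde\alpha_j|/2+a$. Hence $|\Delta_j|\le|\alpha_j|+2a$, and so $\Delta_j^2\le\alpha_j^2+4a|\Delta_j|$.

Adding these contributions,
$$\|\check\alpha-\alpha\|_2^2\le\|\alpha_{S^c}\|_2^2+72B^2+\frac{5\|\Delta\|_1^2}K\le\|\alpha_{S^c}\|_2^2+\gamma^2\Big(152B^2+\frac{40\|\alpha_{S^c}\|_1^2}K\Big).$$
Lemma 4 gives the first claim and Lemma 5 the second. The last claim follows by taking $K=3k$ and $\delta=1/4$, together with Proposition 1. ∎

### 6.7. Proof of Theorem 4

Let $X$ be a $2Ak\times p$ matrix of independent signs. Let $T$ have $Ak$ elements, and let $X_T$ denote the corresponding columns. If $\dim\ker X_T\ge d$, then some $d$ of these columns lie in the span of the others.

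A subspace of dimension at most $Ak$ contains at most $2^{Ak}$ sign vectors. So the probability that some such $T$ has $\dim\ker X_T\ge d$ is at most $p^{Ak}2^{Ak}2^{-Akd}$. This is less than one for $d>\log_2(2p)$. We may therefore fix $X$ with $\dim\ker X_T\le\log_2(2p)$ whenever $|T|\le Ak$.

Put $\Gamma^{-1}=G=I+sX^tX$. As $s\to\infty$, $\mathcal O(T)\to\dim\ker X_T$. Hence $\mathcal O_{Ak}\le\log_2(4p)$ for large $s$.

There are at least $(p/k)^k$ vectors $\beta\in\{0,1\}^p$ with exactly $k$ ones, and $X\beta$ takes at most $(k+1)^{2Ak}$ values. So some family $\mathcal B$ of at least $p^{0.9k}$ such vectors shares the same value of $X\beta$.

Take $\alpha=a\beta$, with $\beta$ uniform on $\mathcal B$ and $a^2=(\log p)/10$. The Kullback–Leibler divergence between any two of the resulting laws is at most $a^2k=0.1\,k\log p$, whatever $s$ is.

Two such vectors $\alpha$ in an open ball of squared radius $a^2k/4$ have more than $k/2$ common nonzero positions. A ball of this radius thus contains at most $2^kp^{k/2}\le p^{0.6k}$ of them. The distance-based Fano inequality (Duchi and Wainwright, 2013) gives, for every estimator,
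$$\mathbb P\big(\|\hat\alpha-\alpha\|_2^2<a^2k/4\big)\le\frac{0.1\,k\log p+\log2}{0.3\,k\log p}<\frac12,$$
where we used $p\ge2^{30}$. Hence $R(\Theta_0(k))\ge a^2k/4=k\log p/40$. ∎

## References

Atamtürk, A., Gómez, A., 2018. Strong formulations for quadratic optimization with M-matrices and indicator variables. Math. Program. 170.

Blumensath, T., Davies, M.E., 2009. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. 27.

Donoho, D.L., Johnstone, I.M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81.

Duchi, J.C., Wainwright, M.J., 2013. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Dunford, N., Schwartz, J.T., 1956. Convergence almost everywhere of operator averages. J. Rational Mech. Anal. 5.

Foster, D.P., George, E.I., 1994. The risk inflation criterion for multiple regression. Ann. Statist. 22.

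Fountoulakis, K., Roosta-Khorasani, F., Shun, J., Cheng, X., Mahoney, M.W., 2019. Variational perspective on local graph clustering. Math. Program. 174.

Giuliani, M.-A., 2016. Orthogonal One Step Greedy Procedure for heteroscedastic linear models. J. Statist. Plann. Inference 171, 147–174.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15.

Jia, J., Rohe, K., 2012. Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.

Johnstone, I.M., Silverman, B.W., 1997. Wavelet threshold estimators for data with correlated noise. J. R. Stat. Soc. Ser. B 59.

Juditsky, A., Nemirovski, A., 2011. Accuracy guarantees for $\ell_1$-recovery. IEEE Trans. Inform. Theory 57.

Ke, Z.T., Jin, J., Fan, J., 2014. Covariate assisted screening and estimation. Ann. Statist. 42.

Kelner, J., Koehler, F., Meka, R., Moitra, A., 2020. Learning some popular Gaussian graphical models without condition number bounds. Adv. Neural Inf. Process. Syst. 33.

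Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2021. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kotekal, S., Gao, C., 2025. Sparsity meets correlation in Gaussian sequence model. Ann. Statist. 53.

Levine, L., Peres, Y., 2009. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30.

Malioutov, D.M., Johnson, J.K., Willsky, A.S., 2006. Walk-sums and belief propagation in Gaussian graphical models. J. Mach. Learn. Res. 7.

Nouraie, M., Muller, S., 2026. Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.

Pathak, R., Ma, C., 2024. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57.

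Zhang, L., 2013. Nearly optimal minimax estimator for high-dimensional sparse linear regression. Ann. Statist. 41, 2149–2175.
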